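# The Price of Antithesis: Asymptotically Optimal Worst-Case Sample Size in Constant-Sum Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector of $d$ standard uniforms with constant sum integrates affine functions exactly, but it can be far worse than independent sampling on other integrands. Suppose that each input of the integrand receives an independent copy of an exchangeable vector. Let $s$ be the largest number such that, for every bounded integrand in every dimension, the estimator obeys the exponential moment bound of $s$ independent draws. We call $d-s$ the price of the vector and prove that: i) the smallest price of a constant-sum vector converges, as $d\to\infty$, to a constant in $(1.04,2)$, namely the supremum of the ratio of the Gaussian and uniform rate–distortion functions, and a similar formula holds for any finite family of bounded control variates; ii) for large $d$, the constant-sum vector of maximum entropy is negatively associated and has price below 2; iii) vectors supported on finitely many segments have price $d-1$, and Latin hypercubes have price asymptotic to $d/\log d$; iv) the asymptotic variance of Latin hypercube sampling is attainable at any price tending to infinity, but at no bounded price.

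*Keywords: Antithetic variables, Brascamp–Lieb inequality, Countermonotonicity, Maximum entropy, Rate–distortion function*

## 1 Introduction

Antithetic methods estimate $\mathfrak I(f)=\int_{[0,1]^p}f$ from points that are individually uniform but jointly dependent. We work in the following setting.

**Definition 1.1 (Scheme).** A *$d$-scheme*, $d\ge2$, is the law $P$ of an exchangeable vector $(U_1,\dots,U_d)$ with $\mathcal U[0,1]$ marginals. It is *strict $d$-countermonotonic* (strict $d$-CTM) if $\sum_lU_l=d/2$ almost surely. Given $p$ independent copies of the vector, we set
$$\mathbf U_l=(U_l^1,\dots,U_l^p),\qquad \hat{\mathfrak I}_d(f)=\frac1d\sum_{l=1}^df(\mathbf U_l).$$

The only strict 2-CTM scheme is the pair $(U,1-U)$ of Hammersley and Morton (1956). For larger $d$ there are many, beginning with the randomly permuted vectors of Gaffke and Rüschendorf (1981) and Arvidsen and Johnsson (1982). Two families of schemes are especially common.

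**Example 1.1 (Sampling on segments).** Casarin, Craiu, Frattarolo and Robert (2021) draw a point from a finite union of segments in $[0,1]^d$. This covers rotation sampling, the Arvidsen–Johnsson vector and their own circulant variates.

**Example 1.2 (Latin hypercube).** Let $\pi$ be a uniform permutation of $\{0,\dots,d-1\}$, independent of a vector $(V_l)$ drawn from a $d$-scheme, and put
$$U_l=(\pi(l)+V_l)/d.\tag{1}$$
Independent $V_l$ give the Latin hypercube of McKay, Beckman and Conover (1979). Iterating (1) gives the iterated Latin hypercube of Craiu and Meng (2005), whose limit is strict $d$-CTM and lives on a fractal.

Which scheme should be preferred? Minimality in the concordance order does not decide, since every strict $d$-CTM scheme has it. Casarin et al. (2021) close their paper by asking for a framework that explains why such schemes perform differently. They also ask for a Kullback–Leibler optimality theory that goes beyond univariate marginals.

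Three partial criteria are available. Negative association rules out an increase of variance for monotone integrands (Craiu and Meng, 2005). For arbitrary square-integrable integrands, a Latin hypercube has at most the variance of $d-1$ independent draws (Owen, 1997). Finally, the dimension of the support has served as an informal measure of robustness, which led Bubenik and Holbrook (2007) to construct constant-sum densities of full dimension $d-1$.

We rank schemes by the number of independent draws that they are guaranteed to be worth in Chernoff bounds, whatever the integrand and whatever $p$. This number is at most the dimension of the support. We then solve the resulting optimization problem as $d\to\infty$. The constructions in the two examples lose at least about $d/\log d$ samples. The best constant-sum scheme loses between one and two, and we identify the limit exactly. The scheme that is Kullback–Leibler optimal as a joint law is less than one sample from the best.

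The criterion is the best constant in an inequality of Brascamp–Lieb type. That constant is known for the sphere and for Gaussians conditioned on their sum (Carlen, Lieb and Loss, 2004), and for permutations (Bristiel and Caputo, 2024). Einav (2016) proves approximate versions on the sphere with an additive error. An additive error would accumulate over the $p$ inputs, so we need an inequality without one, and we must also optimize over the coupling. We borrow the use of local limit theorems for conditioned product laws (Diaconis and Freedman, 1988; Caputo, 2003). Maximum entropy under prescribed marginals goes back to Csiszár (1975) and, in survey sampling, to rejective designs (Hájek, 1964).

Section 2 defines the criterion. Section 3 states the main theorem and describes the construction behind it. Section 4 treats special cases, and Section 5 discusses what remains open. Proofs are in the Appendix.

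## 2 Effective Sample Size

We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, $I(\cdot\,;\cdot)$ for mutual information and $\lambda$ for Lebesgue measure. Norms $\|g\|_q$ and entropies $D(g)=\int g\log g$ refer to the relevant marginal law.

**Definition 2.1 (Price).** The *effective sample size* $s(P)$ of a $d$-scheme is the largest $s\in[1,d]$ such that
$$\mathbb E\prod_{l=1}^dg_l(U_l)\le\prod_{l=1}^d\|g_l\|_{d/s}\quad\text{for all bounded }g_l\ge0.\tag{2}$$
Its *price* is $\ell(P)=d-s(P)$.

Hölder's inequality gives (2) for $s=1$, and independent sampling has $s=d$. The next proposition explains the definition. It adapts the duality of Carlen and Cordero-Erausquin (2009) and a product-space argument in the style of Ahlswede and Gács (1976).

**Proposition 1.** For a $d$-scheme $P$ and $1\le s\le d$, the following are equivalent.

(a) $s\le s(P)$.

(b) $\mathbb E\exp\{s\,\hat{\mathfrak I}_d(f)\}\le\big(\int e^f\big)^s$ for every $p$ and every bounded $f$.

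(c) $\mathbb P(\mathbf U_1,\dots,\mathbf U_d\in\mathcal A)\le\lambda(\mathcal A)^s$ for every $p$ and every Borel set $\mathcal A\subseteq[0,1]^p$.

(d) $\frac sd\sum_lD(\tilde P_l\|\lambda)\le D(\tilde P\|P)$ for every law $\tilde P$ on $[0,1]^d$ with marginals $\tilde P_l$.

For the mean of $s$ independent draws, (b) is an equality. The inequalities of Chernoff, Hoeffding and Bernstein therefore hold under $P$ with sample size $s(P)$. Expanding (b) to second order gives
$$\mathrm{Var}\,\hat{\mathfrak I}_d(f)\le\mathrm{Var}(f)/s(P),$$
which extends by density to $f\in L^2$.

## 3 The Price of Balance

### 3.1 Main Result

A *feature* is a bounded measurable map $a:[0,1]\to\mathbb R^n$ such that $a(U)$ has mean zero and identity covariance when $U\sim\mathcal U[0,1]$. A sequence of $d$-schemes *balances* $a$ if $d^{-1/2}\sum_la(U_l)\to0$ in probability. The components of $a$ are thus control variates whose contribution the design removes in every input. Define
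$$\kappa(a)=\sup_Y\frac{-\log\det\mathbb E\,\mathrm{Cov}(a(U)\mid Y)}{2\,I(U;Y)},\tag{3}$$
where $Y$ ranges over finitely valued random variables that are not independent of $U$. The value $+\infty$ is allowed.

**Theorem 1 (Price of Balance).** Let $a$ be a feature.

(i) Every sequence $(P_d)$ that balances $a$ satisfies $\liminf_d\ell(P_d)\ge\kappa(a)$.

(ii) If $\kappa(a)<\infty$, some sequence that balances $a$ satisfies $\ell(P_d)\to\kappa(a)$.

(iii) If $a(U)$ has a bounded density on $\mathbb R^n$, then $\kappa(a)<\infty$, and the sequence in (ii) can be chosen with $\sum_la(U_l)=0$ almost surely for all large $d$.

Take $a(u)=\sqrt{12}\,(u-1/2)$. Let $\mathcal R_U(\delta)=\inf\{I(U;Y):\mathbb E\,\mathrm{Var}(U\mid Y)\le\delta\}$ be the quadratic rate–distortion function of the uniform law. Let $\mathcal R_G(\delta)=-\frac12\log(12\delta)$ be that of the Gaussian with the same variance.

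**Corollary 1.**
$$\lim_{d\to\infty}\ \inf\{\ell(P):P\text{ strict }d\text{-CTM}\}=\kappa_*:=\sup_{0<\delta<1/12}\frac{\mathcal R_G(\delta)}{\mathcal R_U(\delta)}.$$

### 3.2 Conditioned Product Schemes

Call a law $\mu$ on $\mathbb R^n$ *regular* if it has mean zero, identity covariance, and a bounded density $\varrho$ supported in a closed ball $B$ centred at 0.

**Lemma 1.** Let $\mu$ be regular. For large $d$ there is a positive $\psi_d\in C(B)$ such that $\psi_d\mu$ is a centred probability measure and the law $M_d$ on $\{\sum_lx_l=0\}$ with density proportional to $\prod_l\psi_d(x_l)\varrho(x_l)$ has all its marginals equal to $\mu$. Uniformly on $B$,
$$\psi_d(x)=1+\frac1d\Big(\frac{|x|^2-n}2-\zeta\cdot x\Big)+o(1/d),\qquad\zeta=\tfrac12\int x|x|^2d\mu.\tag{4}$$
Two coordinates of $M_d$ have joint density $1-x\cdot y/d+o(1/d)$ with respect to $\mu\otimes\mu$, again uniformly.

For bounded probability densities $g_1,\dots,g_d$ with respect to $\mu$, put $h_l=g_l-1$, $m_l=\int xg_l\,d\mu$ and
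$$\bar D=\frac1d\sum_lD(g_l),\quad\bar m=\frac1d\sum_lm_l,\quad Q=\frac1d\sum_lm_lm_l^T,\quad\Delta=\frac1d\sum_l\int xx^Th_l\,d\mu.$$
The average covariance of the laws $g_l\mu$ is $V=\mathrm{Id}+\Delta-Q$. Define
$$G=\tfrac12(\operatorname{tr}\Delta-\log\det V)\ge0.$$
With constants depending only on $\mu$,
$$|\bar m|+\|\Delta\|\le C\bar D^{1/2},\qquad\|Q\|\le C\bar D,\tag{5}$$
$$G=\tfrac12\operatorname{tr}Q+\tfrac14\operatorname{tr}(\Delta^2)+O(\bar D^{3/2})\quad\text{as }\bar D\to0,\tag{6}$$
$$-\log\det V\le2\bar D+C,\qquad G\le\bar D+C,\qquad G\le C\bar D.\tag{7}$$
Here (5) is Pinsker's inequality, and (6) follows by Taylor expansion. For (7), the differential entropy of $g_l\varrho$ is at least $-D(g_l)-\log\|\varrho\|_\infty$ and at most that of the Gaussian with the same covariance. Concavity of $\log\det$ gives the first two bounds, and (5)–(6) then give the third. These facts also hold for weighted averages. Note that $V$ is bounded, and that $V^{-1}$ is bounded when $\bar D$ is.

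**Lemma 2.** Let $\mu$ be regular, fix $\kappa>1$, and put
$$q=\frac d{d-\kappa},\qquad R=\frac1\kappa\sum_l\log\|g_l\|_q,\qquad A=\sqrt d\,\bar m,\qquad Z=\int\prod_lg_l(x_l)\,dM_d.$$
Then $R\ge\bar D$, and the following hold.

(a) For large $d$, $Z\le C_0e^R$, where $C_0>1$ depends only on $n$, $B$ and an upper bound for $\varrho$.

(b) For each $L$, uniformly over densities with $R\le L$, as $d\to\infty$,
$$Z=\exp\big(G-\tfrac12A^TV^{-1}A\big)+o(1)\min(1,R+|A|^2).$$

The error in (b) vanishes to second order at $g_l\equiv1$. This is what yields (2) with constant exactly one.

Now let $(U,X)$ be a pair with $U\sim\mathcal U[0,1]$ and $X\sim\mu$ regular. The *scheme induced by $X$* draws $(X_l)\sim M_d$ and then, independently over $l$, draws $U_l$ from the law of $U$ given $X=X_l$. By Lemma 1, $(U_1,U_2)$ has density
$$1-\xi(u)\cdot\xi(u')/d+o(1/d),\qquad\xi(u)=\mathbb E(X\mid U=u),\tag{8}$$
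uniformly. For densities $g_l$ on $[0,1]$, we compute $\bar m,Q,\Delta,V,G$ from $\tilde g_l(x)=\mathbb E(g_l(U)\mid X=x)$, and $\bar D$ from the $g_l$ themselves. By Jensen's inequality, (5)–(7) remain valid.

**Lemma 3.** Let $\kappa>\kappa'\ge1$ and $L=\log C_0/(\kappa-1)$. Suppose there is $C'$ such that
$$G\le\kappa'\bar D+C'|\bar m|^2$$
for every $d$ and all bounded densities $g_1,\dots,g_d$ on $[0,1]$ with $\bar D\le L$. Then the induced scheme has price at most $\kappa$ for all large $d$. In particular, by (7), its price is always bounded in $d$.

## 4 Special Cases

### 4.1 Segments and Latin Hypercubes

**Proposition 2.** (a) If a $d$-scheme $P$ gives positive mass to a set of upper box dimension $\delta$, then $s(P)\le\delta$. In particular, $s(P)=1$ if $P$ is supported on finitely many segments.

(b) If $(V_l)$ has effective sample size $s$, then (1) has effective sample size $\min(s,\log d!/\log d)$. The Latin hypercube, its iterates and their limit all have $s(P)=\log d!/\log d$, so their price is asymptotic to $d/\log d$.

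Part (b) rests on the theorem of Bristiel and Caputo (2024). The number $\log d!/\log d$ is the similarity dimension of the fractal studied by Craiu and Meng (2006), which thereby acquires a statistical meaning. Part (a) also applies after finitely many Latin hypercube iterations of a segment scheme.

### 4.2 The Maximum Entropy Vector

Let $\nu_d$ be the uniform law on $\{u\in[0,1]^d:\sum_lu_l=d/2\}$. For a density $g$ on $[0,1]$, let $\gamma_g$ be the Gaussian with the same mean and variance, and let $\gamma=\mathcal N(1/2,1/12)$. Put
$$\kappa_{\rm KL}=\sup_g\frac{D(\gamma_g\|\gamma)}{D(g)},$$
the supremum being over bounded densities $g\not\equiv1$.

**Theorem 2 (Joint Kullback–Leibler Optimality).** For all large $d$, a unique strict $d$-CTM scheme $P_d^*$ minimizes $D(P\|\nu_d)$, and it is negatively associated. Moreover $\ell(P_d^*)\to\kappa_{\rm KL}$, and
$$1.04<\kappa_*\le\kappa_{\rm KL}<2.$$

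For large $d$, then, no constant-sum scheme attains the dimension bound $s=d-1$, while $P_d^*$ has $s>d-2$. Affine functions are integrated exactly, so Proposition 1 and negative association give the following guarantee.

**Corollary 2.** There is an absolute constant $d_0$ such that, under $P_d^*$ with $d\ge d_0$, the following hold for every $p$, every $f\in L^2([0,1]^p)$ and every affine $f_0$.

(a) $\mathrm{Var}\,\hat{\mathfrak I}_d(f)\le\mathrm{Var}(f-f_0)/(d-2)$.

(b) If $f-f_0$ takes values in an interval of length one, then $\mathbb P(|\hat{\mathfrak I}_d(f)-\mathfrak I(f)|\ge t)\le2e^{-2(d-2)t^2}$ for $t>0$.

(c) If $f$ is monotone in each input, then also $\mathrm{Var}\,\hat{\mathfrak I}_d(f)\le\mathrm{Var}(f)/d$.

Two samples thus pay for all $p$ linear control variates at once, without bias, even when $p$ is far larger than $d$.

### 4.3 Removing All Main Effects

Let $r$ be the residual of $f$ after its best additive $L^2$ approximation. We say that a sequence of schemes *has the Latin hypercube variance* if $d\,\mathrm{Var}\,\hat{\mathfrak I}_d(f)\to\int r^2$ for every $p$ and every $f\in L^2$. Stein (1987) proved this for the Latin hypercube.

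**Theorem 3.** For every sequence $\omega_d\to\infty$ there are strict $d$-CTM schemes with the Latin hypercube variance and $\ell(P_d)\le\omega_d$ for all large $d$. Conversely, every sequence with the Latin hypercube variance has $\ell(P_d)\to\infty$.

## 5 Discussion

Schemes that share uniform marginals, exchangeability and a constant sum have effective sample sizes ranging from 1 to $d-\kappa_*+o(1)$. The criterion is a worst case over integrands, so a segment scheme may still do very well on a particular smooth function.

Our optimality results are asymptotic in $d$, and we have not made $d_0$ explicit. We have not evaluated $\kappa_*$ or $\kappa_{\rm KL}$ in closed form, nor shown that they differ. Designs that couple different inputs, such as orthogonal arrays, lie outside Definition 1.1, and the price of removing interactions is not addressed here.

## Appendix A Proofs

Below, $c$ and $C$ are positive constants that do not depend on $d$ or on the test densities.

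### A.1 Proof of Proposition 1

If (2) holds for two independent vectors, it holds for the vector of their coordinate pairs: apply it to one vector conditionally on the other, and then to the other. Hence (a) gives (2) for the points $\mathbf U_l$, and $g_l=e^{sf/d}$ gives (b). Taking $f=-t\mathbb I_{\mathcal A^c}$ and $t\to\infty$ gives (c).

Assume (c), and let $D(\tilde P\|P)<\infty$ and $H=\sum_lD(\tilde P_l\|\lambda)$. Take $p=kd$. Consider the product law under which each of the $d$ cyclic shifts of $\tilde P$ governs $k$ of the inputs. By exchangeability, its divergence from $P^{\otimes p}$ is $pD(\tilde P\|P)$.

Under this law $\mathbf U_l$ has a density $r_l$, and $k^{-1}\log r_l(\mathbf U_l)\to H$ in probability. The set $\mathcal A=\bigcup_l\{r_l\ge e^{k(H-\varepsilon)}\}$ has volume at most $de^{-k(H-\varepsilon)}$ and contains all $d$ points with probability $1-o(1)$. Data processing and (c) give
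$$kd\,D(\tilde P\|P)\ge(1-o(1))\,s\,\{k(H-\varepsilon)-\log d\}-\log2.$$
Letting $k\to\infty$ and $\varepsilon\to0$ proves (d).

Assume (d), suppose $Z=\mathbb E\prod g_l(U_l)>0$, and put $d\tilde P=Z^{-1}\prod g_l\,dP$. By the Gibbs variational inequality,
$$\log Z=\sum_l\int\log g_l\,d\tilde P_l-D(\tilde P\|P)\le\sum_l\Big\{\int\log g_l\,d\tilde P_l-\frac sdD(\tilde P_l\|\lambda)\Big\}\le\sum_l\log\|g_l\|_{d/s}.\qquad\square$$

### A.2 Proof of Lemma 1

We use the standard fact that densities supported in $B$ and bounded by $K$ have characteristic functions satisfying
$$|\varphi(t)|\le e^{-c\min(1,|t|^2)},\qquad\int|\varphi|^2\le C,\tag{9}$$
with constants depending only on $K$ and $B$.

Consider $C(B)$ modulo affine functions, with the quotient norm. By the implicit function theorem, each class in a small closed ball $\mathcal K$ about 0 contains a unique $v$ for which $e^v\mu$ is a centred probability measure, and $\|v\|_\infty\le C\|[v]\|$. Let $\Sigma_v$ be the covariance of $e^v\mu$, and let $\varrho_k$ be the $k$-fold convolution of $e^v\varrho$.

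In the Fourier inversion formula for $\varrho_k$, the region $|t|>1$ contributes $O(e^{-ck})$ by (9). On the rest, substitute $t=z/\sqrt k$, expand $e^{-it\cdot x}$ to second order and use dominated convergence. Uniformly in $[v]\in\mathcal K$ and $x\in2B$, this gives $\varrho_k(0)\sim(2\pi k)^{-n/2}(\det\Sigma_v)^{-1/2}$ and
$$\log\varrho_k(x)=\log\varrho_k(0)+\theta_k\cdot x-\frac{x^T\Sigma_v^{-1}x}{2k}+o(1/k),\qquad\theta_k=o(k^{-1/2}).\tag{10}$$

Define $\Phi[v]=[-\log\varrho_{d-1}(-\,\cdot)]$. Adding an affine function to $v$ adds one to $\log\varrho_{d-1}$, so any representative may be used. By (10), $\|\Phi[v]\|=O(1/d)$, so $\Phi$ maps $\mathcal K$ into itself. Its derivative in a direction $\dot v$ is the class of
$$x\mapsto-(d-1)\int\dot v(y)\,\frac{\varrho_{d-2}(-x-y)}{\varrho_{d-1}(-x)}\,e^{v(y)}\mu(dy).$$
By (10), the probability measure integrating $\dot v$ has the form $\{1-x^T\Sigma_v^{-1}(y-\bar y)/d+o(1/d)\}\nu(dy)$. Here $\nu$ is a probability measure that does not depend on $x$, and $\bar y$ is its mean. The derivative is therefore affine up to $o(1)\|\dot v\|_\infty$, and $\Phi$ is a contraction for large $d$.

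Let $[v]$ be the fixed point and $\psi_d=e^v$. Each marginal of $M_d$ is proportional to $\psi_d(x)\varrho_{d-1}(-x)\mu(dx)$, hence to $e^{\theta\cdot x}\mu(dx)$ for some $\theta$. Exchangeability and the zero sum make this marginal centred, which forces $\theta=0$.

Since $v=O(1/d)$, we have $\Sigma_v\to\mathrm{Id}$, and (10) gives $d\,v(x)=|x|^2/2+\text{affine}+o(1)$. The conditions $\int e^vd\mu=1$ and $\int xe^vd\mu=0$ determine the affine part and prove (4).

The pair density is $\psi_d(x)\psi_d(y)\varrho_{d-2}(-x-y)/\varrho_d(0)$. By (4) and (10) it equals $j(x)j(y)\{1-x\cdot y/d+o(1/d)\}$ with $j=1+o(1)$. Its integral in $y$ is 1 and $\int yj\,d\mu=o(1)$, so $j(x)\int j\,d\mu=1+o(1/d)$. Thus $j=1+o(1/d)$. $\square$

### A.3 Proof of Lemma 2

The number $R_l=(d/\kappa)\log\|g_l\|_q$ is the Rényi divergence of order $q$ of $g_l\mu$ from $\mu$, and $R$ is the average of the $R_l$. Rényi divergences increase with the order, so $R_l\ge D(g_l)$ and $\|g_l\|_{d/(d-1)}\le e^{R_l/d}$. With $F_l=g_l\psi_d\varrho$,
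$$Z=(F_1*\dots*F_d)(0)/\varrho_d(0),\qquad\varrho_d(0)\sim(2\pi d)^{-n/2}.$$

**Part (a).** The sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) gives
$$(F_1*\dots*F_d)(0)\le\Big\{\frac1d\Big(\frac d{d-1}\Big)^{d-1}\Big\}^{n/2}\prod_l\|F_l\|_{L^{d/(d-1)}(dx)}.$$
The right side is at most $(e/d)^{n/2}\|\psi_d\|_\infty^d\|\varrho\|_\infty e^R$. Now use (4).

**Part (b), Step 1: the error is $o(1)$.** Let $c_l=\int F_l$. By (4),
$$\prod_lc_l=\exp\{\tfrac12\operatorname{tr}\Delta-\zeta\cdot\bar m+o(1)\}.$$
The densities $F_l/c_l$ have means $m_l+O(1/d)$ and average covariance $V+O(1/d)$. Let $\varphi_l$ be their characteristic functions.

Let $\mathcal J$ consist of the $\lfloor d\min(1/2,1-1/\kappa)\rfloor$ indices with smallest $R_l$. For $l\in\mathcal J$ we have $D(g_l)\le2L$, so $g_l\mu$ gives mass at least $1/2$ to $\{g_l\le K\}$ for some $K=K(L)$. Thus $F_l/c_l$ has a uniformly bounded mixture component of weight at least $1/3$, and $\varphi_l$ obeys the first bound in (9).

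The remaining $k\ge d/\kappa$ indices satisfy $k/(k-1)\le q$. By the Hölder and Hausdorff–Young inequalities,
$$\int\prod_{l\notin\mathcal J}|\varphi_l|\le\prod_{l\notin\mathcal J}\|\varphi_l\|_{L^k}\le C\prod_l\|g_l\|_q\le Ce^{\kappa L}.$$
Hence $|t|>1$ contributes $O(e^{-cd})$ to $\int\prod_l\varphi_l$.

For $t=z/\sqrt d$ with $|t|\le1$, the product is bounded by $e^{-c|z|^2}$. For bounded $z$ it equals $\exp(iz\cdot A-z^TVz/2)+o(1)$ uniformly, because all supports lie in $B$. Fourier inversion gives
$$Z=e^{-\zeta\cdot\bar m}\exp(G-\tfrac12A^TV^{-1}A)+o(1).$$
The first factor may be dropped, since it is $1+O(|A|/\sqrt d)$ and the second is $O(e^{-c|A|^2})$.

**Step 2: a bound in a complex disc.** Put $\eta^2=R+|A|^2$ and assume $0<\eta\le1$; the case $\eta=0$ is trivial. For $0\le\tau<1$ and $q\le2$, Hölder's inequality gives
$$\|h_l\|_q^2\le\|g_l\|_q^{2-q}\int h_l^2(1+\tau h_l)^{q-2}d\mu.$$
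Taylor's formula for $\tau\mapsto\int(1+\tau h_l)^qd\mu$ then yields
$$\tfrac12q(q-1)\|h_l\|_q^2\|g_l\|_q^{q-2}\le\|g_l\|_q^q-1\le(q-1)R_l\|g_l\|_q^q.$$
Since $\|g_l\|_q\le e^\kappa$, we obtain
$$\frac1d\sum_l\|h_l\|_q^2\le C\eta^2.\tag{11}$$

Let $\varphi$ and $\chi_l$ be the Fourier transforms of $\psi_d\varrho$ and $h_l\psi_d\varrho$. For complex $\tau$, set
$$Z(\tau)=\int\prod_l(1+\tau h_l)\,dM_d=\frac1{(2\pi)^n\varrho_d(0)}\int\prod_l(\varphi+\tau\chi_l)\,dt.$$
Then $Z(0)=1$. Also $Z'(0)=0$, because the marginals of $M_d$ are exactly $\mu$.

Put $t=z/\sqrt d$. Expanding $e^{it\cdot x}\psi_d(x)$ and using (4), (11) and $\int h_l\,d\mu=0$, we get
$$\Big|\sum_l\chi_l\Big|\le C\eta(1+|z|^2),\qquad\sum_l|\chi_l|^2\le C\eta^2(1+|z|^2),\tag{12}$$
$$\begin{aligned}\sum_l\chi_l&=iz\cdot A+\tfrac12(\operatorname{tr}\Delta-z^T\Delta z)+o(1)\,\eta\,(1+|z|^3),\\ \sum_l\chi_l^2&=-z^TQz+o(1)\,\eta^2(1+|z|^3).\end{aligned}\tag{13}$$

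Let $|\tau|\le r_0/\eta$ with $r_0\le1$. Choose $t_0\le1$ so that $|\varphi|\ge1/2$ on $|t|\le t_0$. There, (9), (12) and the inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ give
$$\prod_l|\varphi+\tau\chi_l|\le\exp\{-c|z|^2+Cr_0(1+|z|^2)\}.$$
On $|t|>t_0$, the arithmetic–geometric mean, Minkowski and Hausdorff–Young inequalities, together with (9) and (11), give
$$\int_{|t|>t_0}\prod_l|\varphi+\tau\chi_l|\le\Big(\|\varphi\|_{L^d(|t|>t_0)}+\frac{|\tau|}d\sum_l\|\chi_l\|_{L^d}\Big)^d\le(1-c+Cr_0)^d.$$
For a small fixed $r_0$, it follows that $|Z(\tau)|\le C$ on the disc. Cauchy's estimates now give
$$Z(1)=1+\tfrac12Z''(0)+O(\eta^3)\qquad\text{for }\eta\le r_0/2.$$

**Step 3: the quadratic term.** We have
$$Z''(0)=\frac1{(2\pi)^n\varrho_d(0)}\int\varphi^{d-2}\Big\{\Big(\sum_l\chi_l\Big)^2-\sum_l\chi_l^2\Big\}dt.$$
The region $|t|>1$ contributes $O(\eta^2e^{-cd})$, since $\sum_l|\chi_l|\le Cd\eta$. On the rest we insert (13). By dominated convergence, $z$ may be treated as a standard Gaussian vector, and
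$$Z''(0)=-|A|^2+\tfrac12\operatorname{tr}(\Delta^2)+\operatorname{tr}Q+o(1)\eta^2.$$
Comparison with (5)–(6) shows that the error in (b) is at most $(C\eta+o(1))\eta^2$ for small $\eta$. Use this for $\eta\le\eta_0$, use Step 1 for $\eta>\eta_0$, and let $\eta_0\to0$ after $d\to\infty$. $\square$

### A.4 Proof of Lemma 3

By homogeneity we may take the $g_l$ to be densities. We must show $Z\le e^{\kappa R}$, where $Z=\mathbb E\prod g_l(U_l)=\int\prod\tilde g_l\,dM_d$ and $R$ is computed from the $g_l$. Passing to $\tilde g_l$ can only decrease $R$.

If $R\ge L$, Lemma 2(a) gives $Z\le C_0e^R\le e^{\kappa R}$.

Let $R<L$. Since $|\bar m|^2=|A|^2/d$ and $V$ is bounded, $G-\frac12A^TV^{-1}A\le\kappa'R-c|A|^2$ for large $d$. Also $1-e^{-c|A|^2}\ge(1-e^{-c})\min(1,|A|^2)$. For large $d$, Lemma 2(b) therefore gives
$$Z\le e^{\kappa'R}e^{-c|A|^2}+o(1)\min(1,|A|^2)+o(1)R\le e^{\kappa'R}+o(1)R\le e^{\kappa R}.\qquad\square$$

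### A.5 Proof of Theorem 1

**Lower bound.** Suppose $\ell(P_d)\le\kappa<\infty$ along a subsequence, and put $q=d/(d-\kappa)$. Fix $Y$ as in (3). Let $g_y$ be the bounded density of $U$ given $Y=y$, and let $m_y$ and $C_y$ be the mean and covariance of $a$ under $g_y$. Put $S=\mathbb EC_Y$. Note that $\mathbb Eg_Y\equiv1$ and $\mathbb ED(g_Y)=I(U;Y)$.

Choose $\varepsilon_d\to0$ such that $\mathcal E_d=\{|\sum_la(U_l)|\le\varepsilon_d\sqrt d\}$ has probability tending to one. By (2), for every $y_1,\dots,y_d$,
$$\mathbb E\Big[\mathbb I_{\mathcal E_d}\prod_lg_{y_l}(U_l)\Big]\le\inf_\theta\ e^{|\theta|\varepsilon_d}\prod_l\big\|g_{y_l}e^{\theta\cdot a/\sqrt d}\big\|_q.\tag{14}$$
Uniformly for bounded $\theta$,
$$\log\big\|g_ye^{\theta\cdot a/\sqrt d}\big\|_q=\frac{\theta\cdot m_y}{\sqrt d}+\frac{\frac12\theta^TC_y\theta+\kappa D(g_y)}d+o(1/d).$$

Average (14) over independent $y_l$ distributed as $Y$. The left side becomes $\mathbb P(\mathcal E_d)$. The infimum is uniformly bounded, as $\theta=0$ shows. Moreover $A_d=d^{-1/2}\sum_lm_{y_l}$ converges in law to $A\sim\mathcal N(0,\mathrm{Id}-S)$. Choosing $\theta=-(S+\delta\,\mathrm{Id})^{-1}A_d$ with $\delta>0$, we find
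$$1\le e^{\kappa I(U;Y)}\,\mathbb Ee^{-\frac12A^T(S+\delta\mathrm{Id})^{-1}A}=e^{\kappa I(U;Y)}\Big\{\frac{\det(S+\delta\,\mathrm{Id})}{(1+\delta)^n}\Big\}^{1/2}.$$
Letting $\delta\to0$ proves (i).

**Upper bound.** In case (iii), apply the last bound of (7) to the law of $a(U)$, with the conditional densities given $Y$ weighted by the law of $Y$. Then $\Delta=0$, and $\kappa(a)<\infty$ follows. From now on let $\kappa_0=\kappa(a)<\infty$.

For a bounded density $g$, take a binary $Y$ with $\mathbb P(Y=1\mid U)=\delta g(U)$ and let $\delta\to0$ in (3). This gives
$$\tfrac12\Big|\int ag\Big|^2\le\kappa_0D(g).\tag{15}$$
Taking $g=1+\delta a_1$ and $\delta\to0$ shows that $\kappa_0\ge1$.

Let $N$ and $N'$ be uniform on centred cubes, with identity covariance, independent of each other and of $U$. Put
$$W=\frac{a(U)+\alpha N}{\sqrt{1+\alpha^2}},$$
with $\alpha=0$ in case (iii) and $\alpha>0$ otherwise. Its law is regular. A subscript $W$ marks the quantities of Section 3.2 for the pair $(U,W)$. Fix $\varepsilon>0$.

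*Claim.* There are a bounded centred map $b:[0,1]\to\mathbb R^k$ and a constant $C'$ such that, for all $d$ and all bounded densities $g_l$,
$$G_W\le(\kappa_0+\varepsilon)\bar D+C'|\bar b|^2,\qquad\bar b=\frac1d\sum_l\int bg_l.\tag{16}$$

Let $b$ list the centred monomials in $a$ of degree at most $j$, where $j\ge2$ is chosen below. Then $\|\Delta_W\|\le C|\bar b|$.

By (7), (16) holds when $\bar D\ge L_0$, for a large $L_0$. By (6) and (15), it holds when $\bar D\le\eta_0$, for a small $\eta_0$. Neither threshold depends on $j$. Between them $G_W$ is bounded, so for any fixed $\delta>0$ a large $C'$ handles $|\bar b|>\delta$.

It remains to treat $\eta_0\le\bar D\le L_0$ with $|\bar b|\le\delta$. Let $J$ be uniform on $\{1,\dots,d\}$, and let $U'$ have density $g_J$ given $J$. Moments determine laws on a compact set. Hence, given $\delta'>0$, a large $j$ and a small $\delta$ ensure that $a(U')$ and $a(U)$ are within $\delta'$ in quadratic Wasserstein distance.

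By gluing, we can build a Markov chain $J\to U'\to U$ with $U$ uniform and $\mathbb E|a(U)-a(U')|^2\le\delta'^2$. Then $I(U;J)\le I(U';J)\le\bar D$. By (3), the matrix $S=\mathbb E\,\mathrm{Cov}(a(U)\mid J)\le\mathrm{Id}$ satisfies $\det S\ge e^{-2\kappa_0\bar D}$. The matrix $V_W$ is within $C\delta'$ of $(S+\alpha^2\mathrm{Id})/(1+\alpha^2)\ge S$. Consequently
$$G_W\le C\delta-\tfrac12\log\big(e^{-2\kappa_0\bar D}-C\delta'\big)\le\kappa_0\bar D+\varepsilon\eta_0$$
when $\delta'$ and $\delta$ are small enough. This proves the claim.

We now add a weak constraint on $b$ to the scheme. Let
$$X=\Sigma_\beta^{-1/2}\,\big(W,\ \beta b(U)+N'\big),$$
where $\Sigma_\beta=\mathrm{Id}+O(\beta)$ is the covariance of the vector in parentheses. The law of $X$ is regular, with support and density bounded uniformly for small $\beta>0$. Thus the number $L$ of Lemma 3, for $\kappa=\kappa_0+3\varepsilon$, can be fixed before $\beta$. Pinsker's inequality gives
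$$\Delta=\mathrm{diag}(\Delta_W,0)+O(\beta\bar D^{1/2}),\qquad Q=\mathrm{diag}(Q_W,0)+O(\beta\bar D),\qquad|\bar m|\ge\beta|\bar b|/2.$$

The gradients of $G$ in $\Delta$ and $Q$ are $(\mathrm{Id}-V^{-1})/2$ and $V^{-1}/2$. For $\bar D\le L$ and small $\beta$, they are $O(\bar D^{1/2})$ and $O(1)$ along the segment joining the two pairs of matrices. Hence $|G-G_W|\le C_L\beta\bar D$. Fix $\beta$ with $C_L\beta\le\varepsilon$. Then (16) and Lemma 3, with $\kappa'=\kappa_0+2\varepsilon$, show that the scheme induced by $X$ has price at most $\kappa_0+3\varepsilon$ for large $d$.

If $\alpha=0$, then $a(U_l)$ is a linear function of $X_l$, so $\sum_la(U_l)=0$. If $\alpha>0$, then (8) and the fact that $W$ is a linear function of $X$ give
$$\frac1d\,\mathbb E\Big|\sum_la(U_l)\Big|^2\to n-\|\mathbb E\,a(U)X^T\|_{\rm HS}^2\le n-\frac n{1+\alpha^2}.$$
Let $\varepsilon$ and $\alpha$ tend to zero slowly enough with $d$. Together with (i), this proves (ii) and (iii). $\square$

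### A.6 Proof of Proposition 2

By (2), a grid cube of side $\varepsilon$ has probability at most $\varepsilon^{s(P)}$. Covering a set of positive mass by such cubes proves (a).

Bristiel and Caputo (2024, Corollary 1.14) prove that the permanent of a nonnegative $d\times d$ matrix is at most the product of the $\ell_q$ norms of its rows, for $q=d\log d/\log d!$. Since $d^{d/q}=d!$, this is (2) for a uniform permutation with $s=\log d!/\log d$. The product argument of A.1 gives the lower bound in (b).

For the upper bound, some grid cube of side $1/d$ has probability $1/d!$, and each $V_l$ is almost surely a function of $U_l$. Finally, (2) passes to weak limits of $d$-schemes, because it suffices to check it for continuous $g_l$. $\square$

### A.7 Proof of Theorem 2

Let $P_d^*$ be the scheme induced by $\sqrt{12}\,(U-1/2)$. We rescale to $x=2u-1$, so that $\mu$ is uniform on $[-1,1]$ and $\gamma=\mathcal N(0,1/3)$.

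**Optimality.** The function $\log(dP_d^*/d\nu_d)$ is bounded and additive, so it has the same mean under every strict $d$-CTM scheme $P$. Therefore $D(P\|\nu_d)=D(P\|P_d^*)+D(P_d^*\|\nu_d)$.

**Limit of the price.** Write $\Gamma(g)=D(\gamma_g\|\gamma)$, which is the value of $G$ for a single density. Concavity of the logarithm gives $G\le d^{-1}\sum_l\Gamma(g_l)\le\kappa_{\rm KL}\bar D$. We have $\kappa_{\rm KL}<\infty$ by (7), and $g=1+\delta x$ with $\delta\to0$ shows $\kappa_{\rm KL}\ge1$. Lemma 3 gives $\limsup\ell(P_d^*)\le\kappa_{\rm KL}$.

Conversely, let the $g_l$ alternate between $g(x)$ and $g(-x)$, with $g_d=1$ if $d$ is odd. Then $A=0$, $R\to D(g)$ and $Z\to e^{\Gamma(g)}$ by Lemma 2(b). If $\ell(P_d^*)\le\kappa$ infinitely often, with $\kappa>1$, then $\Gamma(g)\le\kappa D(g)$. Since $\ell(P_d^*)\ge1$ by Proposition 2(a), the limit is $\kappa_{\rm KL}$.

Theorem 1(i) gives $\kappa_*\le\kappa_{\rm KL}$. The binary choice $\mathbb P(Y=1\mid U)=U$ gives
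$$\kappa_*\ge\frac{\log(3/2)}{2\log2-1}>1.04.$$

**The bound $\kappa_{\rm KL}<2$.** We first show that
$$\Big(\int F\,d\mu\Big)^2<\int F^2d\gamma\quad\text{for every nonconstant }F(x)=e^{\theta x-tx^2},\ t>-3/4.\tag{17}$$
If $t\le0$, then $\int F\,d\mu\le\int F\,d\gamma$, because each even moment of $\mu$ is at most that of $\gamma$. This implies (17).

Let $t>0$. Put $\bar t=t+3/4$ and $y=\theta^2/(2\bar t)$, so that $\int F^2d\gamma=(1+4t/3)^{-1/2}e^y$. Let $\Lambda$ be the ratio of the left side of (17) to the right side. Summing the power series gives
$$\int\Big(\frac{d\mu}{d\gamma}\Big)^2d\gamma=\sqrt{\pi/6}\int_0^1e^{3x^2/2}dx<1.33.$$
Cauchy–Schwarz, applied to the even part of $F$, yields $\Lambda\le1.33\,(1+e^{-y})/2$. This is below 1 when $y\ge\log2$.

Now let $y\le\log2$. Put $z(t)=\int e^{-tx^2}d\mu$. Let $\mathbb E_t$ refer to the law $e^{-tx^2}\mu/z(t)$, and let $v$ be its variance. Integration by parts gives
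$$\mathbb E_t[x\phi(x)]=\mathbb E_t[\sigma(x)\phi'(x)],\qquad\sigma(x)=\frac{1-e^{-t(1-x^2)}}{2t}.$$
Thus $v=\mathbb E_t\sigma\le1/(2t)$. Since $\sigma$ decreases in $|x|$, we also get $\mathbb E_tx^{2k+2}\le(2k+1)v\,\mathbb E_tx^{2k}$, and so $\mathbb E_te^{\theta x}\le e^{v\theta^2/2}$. Therefore
$$\Lambda\le H(t)\,e^{y(2\bar tv-1)},\qquad H(t)=z(t)^2\sqrt{1+4t/3}.$$

Integrating the derivative of $x(1-x^2)e^{-tx^2}$ gives $1/v=3+2t(1-\mathbb E_tx^4/v)$. The ratio $\mathbb E_tx^4/v$ decreases from $3/5$ as $t$ grows, so
$$\max(2t,\,3+4t/5)\le1/v\le3+2t.$$
The upper bound gives $(\log H)'=-2v+1/(2\bar t)<0$, so $H$ decreases from 1. The lower bound gives $2\bar tv\le1$ for $t\le5/4$ and $2\bar tv\le1.3$ for all $t$. This settles $t\le5/4$. For $t\ge5/4$, the alternating series gives $z(5/4)<0.703$, whence
$$\Lambda\le0.703^2\sqrt{8/3}\cdot2^{0.3}<1.$$
This proves (17).

Choosing $F^2=d\gamma_g/d\gamma$, the Gibbs inequality gives
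$$\Gamma(g)=2\int g\log F\,d\mu\le2D(g)+2\log\int F\,d\mu.\tag{18}$$
It remains to make the strict inequality uniform.

- For large $D(g)$, (7) gives $\Gamma\le\frac32D$.
- The same holds for small $D(g)$. Indeed, with $m=\int xg\,d\mu$ and $\Delta=\int(3x^2-1)g\,d\mu$, (6) reads $\Gamma=\frac32m^2+\frac14\Delta^2+O(D^{3/2})$. The Gibbs inequality with the test function $3mx+\frac54\Delta(3x^2-1)$ gives $D\ge\frac32m^2+\frac58\Delta^2-O(D^{3/2})$.
- In the intermediate range, the densities with $\Gamma>\frac32D$ have mean and variance in a compact subset of $\mathbb R\times(0,\infty)$ that avoids $(0,1/3)$. By (17), the last term of (18) is at most a negative constant there.

Hence $\kappa_{\rm KL}<2$.

**Negative association.** In A.2, restrict $\Phi$ to the closed set of classes in $\mathcal K$ that have an even 1-Lipschitz representative. For these, $|\varphi(t)|\le C/|t|$. The inversion formula can therefore be differentiated twice, and $(\log\varrho_{d-1})''=O(1/d)$ on $[-1,1]$. The set is thus invariant, $\psi_d$ is even, and $\psi_d\to1$ in $C^2[-1,1]$. Let $\varrho_1=\psi_d/2$ on $[-1,1]$. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $k$.

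We first show that $\varrho_k$ is log-concave for $k\ge2$. Rescaling the domain of integration shows that $\varrho_2(x)/(2-x)$ on $[0,2]$ and $\varrho_3(x)/(3-x)^2$ on $[1,3]$ are $C^2$-close to positive constants. On $(-1,1)$ we have $\varrho_3''=\varrho_1'*\varrho_1'*\varrho_1=-1/4+o(1)$, where $\varrho_1'$ is a signed measure. Both $\varrho_2$ and $\varrho_3$ are even, and $\varrho_3$ is $C^1$, so both are log-concave for large $d$. Their convolutions give all the other $\varrho_k$.

Let $X_1,X_2,\dots$ be independent with density $\varrho_1$ and partial sums $S_k$. We show that, given $S_k=x$ with $k\ge2$, both $S_{k-1}$ and $X_k$ are stochastically increasing in $x$.

The first has density $w(y)\propto\varrho_{k-1}(y)\psi_d(x-y)$ on $[x-1,x+1]$. Fix $y_0$ in this interval and put $\pi_0=\mathbb P(S_{k-1}>y_0\mid S_k=x)$. For almost every $x$,
$$\begin{aligned}\partial_x\pi_0&=\pi_0w(x-1)+(1-\pi_0)w(x+1)+\mathrm{Cov}_w\big(\mathbb I_{y>y_0},(\log\psi_d)'(x-y)\big)\\&\ge\pi_0(1-\pi_0)\{w(x-1)+w(x+1)-o(1)\}.\end{aligned}$$
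By symmetry assume $x\ge0$. We have
$$\varrho_{k-1}(x-1)\ge(\tfrac12-o(1))\max_{[x-1,x+1]}\varrho_{k-1}.$$
This is clear for $k=2$, and it follows from unimodality when $k\ge3$ and $x\ge1$. In the remaining case use unimodality together with
$$\varrho_{k-1}(1)\ge\min\varrho_1\int_0^1\varrho_{k-2},\qquad\varrho_{k-1}(0)\le2\max\varrho_1\int_0^1\varrho_{k-2},$$
where the extrema are over $[-1,1]$. Thus $w(x-1)\ge1/4-o(1)$ and $\partial_x\pi_0\ge0$.

For $X_k$, the case $k=2$ is identical. For $k\ge3$, log-concavity of $\varrho_{k-1}$ gives a monotone likelihood ratio.

Since $S_{k-1}+X_k=x$, the quantile coupling makes both variables increase with $x$ simultaneously. By induction, $(X_1,\dots,X_k)$ given $S_k=x$ is stochastically increasing in $x$.

We conclude as in Joag-Dev and Proschan (1983). Split the coordinates of $M_d$ into two blocks and condition on the first block having sum $x$. The blocks become independent, the first stochastically increasing in $x$ and the second decreasing. Increasing functions of the two blocks therefore have nonpositive covariance. $\square$

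### A.8 Proof of Theorem 3

Let $e_1,e_2,\dots$ be the nonconstant orthonormal Legendre polynomials on $[0,1]$. Let $N_2,\dots,N_k$ be independent centred uniforms of variance one, independent of $U$. The vector
$$X=\Big(e_1(U),\ \frac{e_2(U)+N_2/k}{\sqrt{1+k^{-2}}},\ \dots,\ \frac{e_k(U)+N_k/k}{\sqrt{1+k^{-2}}}\Big)$$
has a regular law. The induced scheme is strict $d$-CTM. By Lemma 3, its price is at most some $C_k$ for large $d$.

Let $K_d\phi(u)=\mathbb E(\phi(U_2)\mid U_1=u)$, acting on centred functions in $L^2[0,1]$. By (8), $(d-1)K_d\to-T_k$ in operator norm. Here $T_ke_1=e_1$, $T_ke_j=e_j/(1+k^{-2})$ for $2\le j\le k$, and $T_ke_j=0$ for $j>k$. Let $k=k(d)\to\infty$ so slowly that $\ell(P_d)\le\omega_d$ and $\|(d-1)K_d+T_k\|\le1/k$ for large $d$.

In terms of the ANOVA components $f_{\mathcal L}$ of $f$,
$$d\,\mathrm{Var}\,\hat{\mathfrak I}_d(f)=\sum_{\emptyset\ne\mathcal L\subseteq\{1,\dots,p\}}\Big\{\|f_{\mathcal L}\|_2^2+(d-1)\langle f_{\mathcal L},K_d^{\otimes\mathcal L}f_{\mathcal L}\rangle\Big\}.$$
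The terms with $|\mathcal L|=1$ tend to zero, because $T_k\to\mathrm{Id}$ strongly. The others equal $\|f_{\mathcal L}\|_2^2(1+O(1/d))$, and their sum tends to $\int r^2$.

For the converse, take $p=1$ and $f(u)=a(u)=\operatorname{sign}(2u-1)$. Here $r=0$, so the sequence balances $a$. The choice $Y=a(U)$ in (3) gives $\kappa(a)=\infty$, and Theorem 1(i) applies. $\square$
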